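# Semidefinite Optimization and Lagrange Multipliers in Quasi-Polynomial Time, for Relative Error or Generic Sparse Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a rational linear matrix inequality $G(x)\succeq 0$, with no interior point or bound on $x$ assumed, we find in quasi-polynomial time either a short proof of infeasibility or a solution, written with binary exponents, of $G(x)+\epsilon\operatorname{Diag}G(x)\succeq 0$. We then consider small random relative perturbations of the diagonal coefficients, which keep every zero and need not remove duality gaps. For the perturbed program we decide exactly, in quasi-polynomial time with high probability, whether a given lower bound is valid and whether Lagrange multipliers prove it.

---

Let $A_0,\dots,A_m$ be rational symmetric matrices of order $n\ge2$. Let $G(x)=A_0+\sum x_iA_i$ and $T=\{x\mid G(x)\succeq0\}$. The set $T$ may be empty or unbounded, and there need be no $x$ with $G(x)$ positive definite. For a rational vector $c$ and a rational number $L$, consider two statements:

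**(P)** $cx\ge L$ for every $x\in T$.

**(M)** There is a multiplier $\Lambda\succeq0$ such that $cx-\langle\Lambda,G(x)\rangle\ge L$ for every $x$.

Clearly (M) implies (P). Blair [3] characterized the existence of multipliers for scalar convex constraints, without a constraint qualification. We ask how to tell from the data which of the two statements hold, and how to write down the multipliers.

There are two familiar obstacles. The first is that duality gaps occur. If

$$cx=x_1,\qquad G(x)=\begin{pmatrix}0&x_1&0\\x_1&x_2&0\\0&0&1+x_1\end{pmatrix},$$

then (P) holds for $L\le0$, but (M) holds only for $L\le-1$. The second is that solutions can have exponentially many digits, as in Khachiyan's system $x_1\ge16$, $x_{i+1}\ge x_i^2$ (see [9]). Both phenomena persist when the nonzero coefficients are changed slightly.

The polynomial bounds for the ellipsoid method [6] require a ball containing a solution, and they depend on the logarithm of its radius. The general exact algorithm of Porkolab and Khachiyan [11] takes exponential time. Ramana's dual [12] has no gap, but its solutions are not known to have short descriptions. The recent analysis of random data in [13] uses normwise condition measures, and a program with a duality gap is ill-posed in the normwise sense.

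Throughout, *quasi-polynomial time* means $n^{O(\log n)}N^{O(1)}$ bit operations. Here $N$ is the length of the input, including any accuracy parameters, so the dependence on $\log(1/\epsilon)$ is polynomial. We prove three things.

* For every $G$, we can find in quasi-polynomial time either a proof that $T$ is empty or a solution of $G(x)+\epsilon\operatorname{Diag}G(x)\succeq0$, written with binary exponents (Theorem 3). Here $\operatorname{Diag}$ denotes the diagonal part. Measuring errors relative to the diagonal is customary in numerical linear algebra [5].
* For every pattern of zeros and almost all values of the remaining coefficients, the minimal face of a feasible program is a coordinate face (Corollary to Theorem 4).
* For every program, after a small random relative perturbation of the diagonal coefficients on a fine enough grid, (P) and (M) are decided exactly, in quasi-polynomial time with high probability (Theorem 5). Relative and zero-preserving perturbations were proposed as a model by Spielman and Teng [14].

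I know of no earlier subexponential bound for the first or third problem. The closest work is that of Allamigeon, Gaubert and Skomra [1], who reduce semidefinite feasibility over Puiseux series to stochastic games when the exponents are generic. In that setting only orders of magnitude matter. For real data, orders of magnitude and numerical values must be handled together.

We use the following standard facts.

**(E)** Suppose a convex body has a polynomial-time membership test and given inner and outer balls. Suppose a convex function on the ambient space has a given Lipschitz bound and can be approximated in polynomial time. Then the function can be minimized over the body to any given accuracy in polynomial time, all bounds being written in binary [6, Theorem 4.3.13].

**(B)** Let a subset of $\mathbb R^p$ be defined by $O(p)$ equations of degree at most two. It has $2^{O(p)}$ connected components. If it is non-empty and the coefficients are integers of length at most $\tau$, there is an explicit integer $W=\tau2^{O(p)}$ with two properties. Some point of the set has all coordinates at most $2^W$ in absolute value. The infimum of any coordinate, if finite and nonzero, has absolute value in $[2^{-W},2^W]$. See [2, Chapters 7, 13, 14].

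Our other tool is combinatorial. Let $x\in(\mathbb R\cup\{-\infty\})^n$ have a finite entry. The *deficit* of index $i$ is $\max_jx_j-x_i$, and $\operatorname{top}_w(x)$ is the set of indices of deficit at most $w$. Let $\mathcal X,\mathcal Y$ be two families of such vectors, possibly empty. A set $P$ of indices *separates at $z$ with width $w$* if

$$\operatorname{top}_w(x-z)\subseteq P\quad(x\in\mathcal X),\qquad \operatorname{top}_w(y+z)\cap P=\emptyset\quad(y\in\mathcal Y).$$

The recursion in the next proof is not mine. It is the weighted recursion of the quasi-polynomial algorithm for mean-payoff games [7], reconstructed without the game; compare also Parys [8]. We prove the form we need in full.

**Lemma:** Suppose a subroutine gives, for each $z\in\mathbb Z^n$, a set which separates at $z$ with width $64$. Then a set which separates at $0$ with width $2^h$ can be found with $(h+2)^{O(\log n)}$ calls and other bit operations. The entries of each $z$ used have $O(h+\log n)$ bits.

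**Proof:** We define a procedure $\operatorname{Sep}(z,w,a,b)$. Here $w$ is a power of two, and $a,b$ are positive weight vectors for which $a_ib_i$ has the same value $\pi$ for all $i$. Write $a(H)=\sum_{i\in H}a_i$.

Call $x\in\mathcal X$ *admissible* if $a(\operatorname{top}_{18w}(x-z))\le1$. Call $y\in\mathcal Y$ admissible if $b(\operatorname{top}_{18w}(y+z))\le1$. The procedure must separate the admissible vectors at $z$ with width $w$. We start with $a_i=b_i=1/n$, so that every vector is admissible.

If $w\le64$, use the subroutine. If $\pi>1$, return $\{i\mid a_i\le1\}$. This is correct because $b_i\le1$ then implies $a_i>1$. Otherwise put $s=w/64$ and $z'=z$, and proceed as follows.

1. Repeat 192 times: compute $P=\operatorname{Sep}(z',s,\frac87a,b)$, and subtract $s$ from $z'_i$ for each $i\notin P$. Let $P_1$ consist of the indices lowered by less than $2w$ in total.
2. Repeat 384 times: compute $P=\operatorname{Sep}(z',s,a,\frac87b)$, and add $s$ to $z'_i$ for each $i\in P$. Let $P_2$ consist of the indices raised by less than $2w$ in this step.
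3. Compute $P_3=\operatorname{Sep}(z',w/2,a,b)$. Put $(a_i',b_i')=(a_i/2,4b_i)$ for $i\in P_3$, and $(a_i',b_i')=(4a_i,b_i/2)$ otherwise.
4. Compute $P_4=\operatorname{Sep}(z,w,a',b')$. Return $P_1\cup(P_4\setminus P_2)$.

The call in step 3 halves $w$ and keeps $\pi$. The other 577 calls multiply $\pi$ by at least $8/7$ and do not increase $w$. Since $\pi$ starts at $n^{-2}$, there are at most $(578(h+1))^{O(\log n)}$ calls. The recursion has depth $O(h+\log n)$, and each level moves an entry of $z$ by at most $6\cdot2^h$. This gives the stated bounds.

Assume inductively that the inner calls are correct. Let $x$ or $y$ be admissible for the outer call. The entries of $z'-z$ stay in $[-3w,6w]$, so deficits change by at most $9w$. Hence

$$\operatorname{top}_{9w}(x-z')\subseteq\operatorname{top}_{18w}(x-z),\qquad \operatorname{top}_{9w}(y+z')\subseteq\operatorname{top}_{18w}(y+z).\tag{1}$$

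Thus $x$ is admissible in the calls of steps 2 and 3, and $y$ in those of steps 1 and 3.

In each round of step 1, the maximum of $y+z'$ falls by exactly $s$. The deficit of a lowered index is unchanged, and every other deficit falls by $s$. The rounds amount to a movement of $3w$, so an index of initial deficit at most $w$ is lowered by at least $2w$. Therefore

$$\operatorname{top}_w(y+z)\cap P_1=\emptyset,\tag{2}$$

and these indices still have deficit at most $w$ after step 1.

Call $x$ *concentrated* if $a(\operatorname{top}_{19s}(x-z'))>7/8$. Define this for $y$ in the same way, using $b$ and $y+z'$. During step 1 no entry of $x-z'$ falls, and its maximum rises by at most $s$ per round. If $a(\operatorname{top}_{18s}(x-z'))\le7/8$ before a round, then $x$ is admissible in that call and the maximum does not rise. So $x$ is concentrated after any round in which the maximum rises. The other rounds preserve concentration. If the maximum never rises, an index of initial deficit at most $w$ is lowered by at most $w$. Thus, after step 1,

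$$\operatorname{top}_w(x-z)\subseteq P_1,\quad\text{or $x$ is concentrated.}\tag{3}$$

In either case the indices of $\operatorname{top}_w(x-z)$ now have deficit at most $4w$.

Step 2 exchanges the roles of $x$ and $y$, with a total movement of $6w$. No deficit of $x-z'$ increases, so (3) remains true. The arguments just given show that

$$\operatorname{top}_w(x-z)\cap P_2=\emptyset,\tag{4}$$

$$\operatorname{top}_w(y+z)\subseteq P_2,\quad\text{or $y$ is concentrated.}\tag{5}$$

Suppose $x$ is concentrated after step 2, and let $H=\operatorname{top}_{18w}(x-z)$. Since $19s\le w/2$, step 3 and (1) give $a(H\cap P_3)>7/8$. Hence $a(H\setminus P_3)<1/8$ and $a'(H)\le\frac12+\frac48=1$. So $x$ is admissible in step 4, and $\operatorname{top}_w(x-z)\subseteq P_4$. Likewise, if $y$ is concentrated, then $\operatorname{top}_w(y+z)$ misses $P_4$. Together with (2)–(5), this shows that the returned set is correct. Q.E.D.

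We apply the lemma to the logarithms of the diagonal entries of unknown solutions and multipliers.

For $\rho>0$, let $Z^{[\rho]}$ be the symmetric matrix $Z$ with its diagonal multiplied by $\rho$, and put

$$K_\rho=\{Z\mid Z^{[\rho]}\succeq0\}.$$

These cones increase with $\rho$. They are invariant under $Z\mapsto DZD$ for positive diagonal $D$. The dual of $K_\rho$ is $K_{1/\rho}$, since $\langle Z^{[\rho]},X^{[1/\rho]}\rangle=\langle Z,X\rangle$. A member of $K_\rho$ with a zero diagonal entry is zero in that row and column.

For a linear space $V$ of symmetric matrices, define

$$S(V,\rho)=\{i\mid Z_{ii}>0\text{ for some }Z\in V\cap K_\rho\}.$$

By adding matrices, we see that one $Z$ serves for all $i\in S(V,\rho)$. Let $V_I$ consist of the members of $V$ which vanish outside $I\times I$, regarded as matrices indexed by $I$.

Call $V$ *scaled* if it is given as $\{(2^{e_{ij}}U_{ij})\mid U\in V_0\}$, where $V_0$ has a given rational basis and the integers $e_{ij}=e_{ji}$ have $O(n^2+\log N)$ bits. The powers of two are never written out.

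A scaled space has a convenient basis. Order the positions $i\le j$ by decreasing $e_{ij}$, and compute the reduced echelon basis $U_1,\dots,U_r$ of $V_0$. Multiply the entries of $U_k$ by the numbers $2^{e_{ij}}$, and divide by the resulting pivot. This gives a basis $B_1,\dots,B_r$ of $V$, which we call the *normal basis*. Each nonzero entry of $B_k$ is a rational of polynomial length times a nonpositive power of two. So $B_k$ can be approximated in polynomial time. The coefficient of $B_k$ in any $Z\in V$ is an entry of $Z$.

**Theorem 1:** Let $V$ be scaled and let $0<\alpha<\beta$ be rational. In quasi-polynomial time we can find a set $I\supseteq S(V,\alpha)$ such that $Z^{[\beta]}$ is positive definite for some $Z\in V_I$. (The last condition is vacuous if $I$ is empty.) In particular, $I\subseteq S(V,\beta)$.

**Proof:** Replacing $V$ by $V^{[\beta]}$, we may assume $\beta=1$ and $\alpha=1-\delta$. Let $\mathcal X$ consist of the vectors $(\log_4Z_{ii})_i$ for nonzero $Z\in V\cap K_\alpha$. Let $\mathcal Y$ consist of the vectors $(\log_4X_{ii})_i$ for nonzero $X\in V^\perp\cap K_1$.

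We construct the subroutine required by the lemma. Given $z$, let $D=\operatorname{diag}(2^{-z_i})$, and let $B_1,\dots,B_r$ be the normal basis of $DVD$. Put $\kappa=4^{-64}$. For each $i$, use (E) to approximate

$$\mu_i=\min\Big\{\sum_k|\langle B_k,X\rangle|\ \Big|\ X\succeq0,\ X_{jj}\le1\text{ for all }j,\ X_{ii}\ge\kappa\Big\}$$

within $\delta\kappa^2/3$. The feasible set is bounded and contains a ball of radius $1/4$ about half the identity. Return the indices whose computed value exceeds $\delta\kappa^2/2$.

Suppose $i\in\operatorname{top}_{64}(x-z)$, where $x$ comes from $Z$. A positive multiple $Z'$ of $DZD$ has largest diagonal entry $1$ and $Z'_{ii}\ge\kappa$. Its entries are at most $1$ in absolute value, and $Z'\succeq\delta\operatorname{Diag}Z'$. Every feasible $X$ therefore satisfies

$$\sum_k|\langle B_k,X\rangle|\ge\langle Z',X\rangle\ge\delta Z'_{ii}X_{ii}\ge\delta\kappa^2.$$

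So $i$ is returned.

Suppose instead that $i\in\operatorname{top}_{64}(y+z)$, where $y$ comes from $X$. A positive multiple of $D^{-1}XD^{-1}$ is feasible and is orthogonal to $DVD$. So $\mu_i=0$, and $i$ is not returned.

Now apply (B) to the solvable system

$$Z\in V,\qquad Z^{[\alpha]}=RR^t,\qquad t_iZ_{ii}=1\quad(i\in S(V,\alpha)).$$

It shows that some $Z\in V\cap K_\alpha$ satisfies

$$2^{-W}\le Z_{ii}\le2^W\quad(i\in S(V,\alpha)),\qquad \log W=O(n^2+\log N).\tag{6}$$

Use the lemma with $h=\lceil\log_2W\rceil$. The number of calls is $(n+\log N)^{O(\log n)}$. This is at most $n^{O(\log n)}N^{O(1)}$, because $2\log n\log\log N\le(\log n)^2+(\log\log N)^2$. By (6), the resulting set $P$ contains $S(V,\alpha)$.

If $P$ contains every index, then $\mathcal Y$ is empty, since top sets are non-empty. Thus $V^\perp\cap K_1=\{0\}$. By the separating hyperplane theorem $V$ contains a positive definite matrix, and we are done. Otherwise replace $V$ by $V_P$ and repeat. No member of $V\cap K_\alpha$ is lost, and there are at most $n$ repetitions. Q.E.D.

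Next we produce the matrices themselves. For a rational space $V$, a *witness on $I$* is a sum

$$Z=\sum_k2^{e_k}U_k,\qquad U_k\in V_I\text{ rational},\quad e_k\in\mathbb Z,$$

given together with $D=\operatorname{diag}(2^{-z_i})$, $z\in\mathbb Z^I$, and a rational $\eta>0$. We require that $e_k\le z_i+z_j$ whenever $(U_k)_{ij}\ne0$, and that all eigenvalues of $DZD$ be at least $\eta$. The exponents are written in binary.

Positive definiteness of a witness can be verified in polynomial time. Round the entries of $DZD$ within $\eta/(4n)$, and check that the eigenvalues of the rounded matrix exceed $\eta/2$.

**Theorem 2:** Let $V$ be a rational space and let $0<\delta\le1/2$ be rational. In quasi-polynomial time we can find sets $I,J$ with

$$S(V,1-\delta)\subseteq I\subseteq S(V,1)\subseteq J\subseteq S\big(V,\tfrac1{1-\delta}\big).\tag{7}$$

We also obtain a witness on $I$ and a proof that $S(V,1)\subseteq J$. Both have polynomial length and can be checked in polynomial time.

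**Proof:** Apply Theorem 1 with the parameters $1-\delta$ and $\alpha_0=1-3\delta/4$ to obtain $I$. If $I$ is empty, no witness is needed. Otherwise work in $V_I$, and number the indices so that $1\in I$. We shall locate the diagonal of a suitable matrix by bisection.

Observe that

$$\begin{pmatrix}p&q\\q&q\end{pmatrix}\in K_\alpha\quad\text{if and only if}\quad 0\le q\le\alpha^2p.\tag{8}$$

Given integer intervals $[l_i,u_i]$, append to each $Z\in V_I$ the diagonal blocks (8) with

$$(p,q)=(4^{u_i}Z_{11},\,Z_{ii})\quad\text{and}\quad(p,q)=(Z_{ii},\,4^{l_i}Z_{11}),\qquad i\in I.$$

The enlarged matrices form a scaled space $\widehat V$ of order at most $5n$. Call the intervals *$\alpha$-feasible* if $1\in S(\widehat V,\alpha)$. We have $S(V_I,\alpha_0)=I$ and $\alpha_0^2\ge1/4$. So by (6), the intervals $[-W-1,W+1]$ are $\alpha_0$-feasible.

Suppose the current intervals are $\alpha$-feasible, where $1/2\le\alpha<\alpha'<1$. Choose an interval $[l_i,u_i]$ of length greater than $4$, and put $k=\lfloor(l_i+u_i)/2\rfloor$. Replacing this interval by at least one of

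$$[l_i,k+1],\qquad[k-1,u_i]$$

preserves $\alpha$-feasibility. Indeed, the first works if the current solution has $Z_{ii}\le4^kZ_{11}$, and the second works otherwise.

Apply Theorem 1 with parameters $\alpha,\alpha'$ to the space for the first choice. If the returned set contains $1$, that choice is $\alpha'$-feasible. If not, the second choice is $\alpha$-feasible, and hence $\alpha'$-feasible.

After $O(n\log W)$ steps all intervals have length at most $4$. Take the successive values of $\alpha$ equally spaced between $\alpha_0$ and $1-\delta/2$. At the end put $D=\operatorname{diag}(2^{-l_i})$. Normalizing $Z_{11}=1$, we find that $DV_ID$ contains a member of $K_{1-\delta/2}$ with diagonal entries in $[1,256]$. Its eigenvalues are at least $\delta/2$, and its entries are at most $256$ in absolute value.

Let $B_k$ be the normal basis of $DV_ID$. Use (E) to maximize the smallest eigenvalue of $\sum t_kB_k$ over $|t_k|\le256$. This gives rational $t_k$ for which that eigenvalue is at least $\delta/4$. Then $D^{-1}(\sum t_kB_k)D^{-1}$ is a witness on $I$.

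To find $J$ we perform facial reduction [4] with witnesses. Begin with $J=\{1,\dots,n\}$. Apply the construction just given to the orthogonal complement of $V_J$ among the matrices indexed by $J$. If it gives a witness $X$ on a non-empty set $H$, replace $J$ by $J\setminus H$ and repeat.

Every $Z\in V_J\cap K_1$ has $\langle Z,X\rangle=0$, so it vanishes in the rows indexed by $H$. The list of at most $n$ witnesses therefore proves $S(V,1)\subseteq J$.

When the process stops, either $J$ is empty or $(V_J)^\perp\cap K_{1-\delta}=\{0\}$. In the latter case $V_J$ meets the interior of the dual cone $K_{1/(1-\delta)}$. This gives the last inclusion in (7). Q.E.D.

We return to the program. Let $G^{[\rho]}(x)=G(x)^{[\rho]}$.

**Theorem 3:** Let $G$ and $0<\epsilon\le1$ be rational. A deterministic algorithm finds, in quasi-polynomial time, either

(i) an $x$ with $G(x)+\epsilon\operatorname{Diag}G(x)\succeq0$, or

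(ii) a proof that $G(x)\succeq0$ has no solution.

In (i), each coordinate is a quotient of sums of terms $r2^e$, with $r$ rational and $e$ an integer written in binary. Either answer comes with a proof of polynomial length which can be checked in polynomial time.

**Proof:** Let $V(G)$ be the space of block diagonal matrices $\operatorname{diag}(tA_0+\sum x_iA_i,\ t)$. Then $G^{[\rho]}(x)\succeq0$ is solvable exactly when $n+1\in S(V(G),\rho)$.

Apply Theorem 2 to $V(G)$ with $\delta=\epsilon/4$. If $n+1\notin J$, we have (ii). Otherwise, since $1/(1-\delta)\le(1+\epsilon)(1-\delta)$,

$$n+1\in S\big(V(G),(1+\epsilon)(1-\delta)\big)=S\big(V(G^{[1+\epsilon]}),1-\delta\big).$$

Apply Theorem 2 again, to $V(G^{[1+\epsilon]})$. It gives a witness $\sum2^{e_k}U_k$ with positive last entry. Each $U_k$ comes from a rational pair $(t_k,x^k)$. The vector $x=\sum2^{e_k}x^k/\sum2^{e_k}t_k$ satisfies (i). Q.E.D.

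Blocks of order one are unaffected by the relaxation in (i), so linear constraints are satisfied exactly. By applying the theorem to $G^{[1/(1+\epsilon)]}$, we find an exact member of $T$ whenever that tighter inequality is solvable, however large its solutions are.

Optimal values can be treated in the same way. Let $v(\rho)=\inf\{cx\mid G^{[\rho]}(x)\succeq0\}$, which may be $\pm\infty$ and need not be attained.

**Corollary:** For rational $0<\epsilon\le1$, we can find in quasi-polynomial time a value $u$, infinite or of the form $r2^e$, such that $u=\theta u^*$ for some $u^*\in[v(1+\epsilon),v(1)]$ and some $\theta\in[1/(1+\epsilon),1+\epsilon]$.

**Proof:** Put $\beta=1+\epsilon/10$. Eliminate $x$ from the linear equations relating $G(x)$ and $cx$, and apply (B). This gives $W$, with $\log W=O(n^2+\log N)$, such that each of $v(1),v(\beta)$ is zero, infinite, or of absolute value in $[2^{-W},2^W]$.

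Let $M=\lceil10/\epsilon\rceil$. Consider the grid consisting of $0$ and the numbers $\pm(1+j/M)2^e$, where $0\le j<M$ and $|e|\le W+2$. For a grid value $L$, express $cx\le Lt$ by appending blocks to $V(G)$:

* For $L=0$, append the entry $-cx$.
* For $L<0$, append (8) with $(p,q)=(-cx,|L|t)$.
* For $L>0$, introduce a variable $s$. Append the entry $s-cx$, and (8) with $(p,q)=(Lt,s)$.

The resulting space is scaled. Apply Theorem 1 with parameters $1,\beta$, and say that $L$ *passes* if the returned set contains the index of $t$. If $L$ fails, then $v(1)\ge L$. If it passes, then $v(\beta)\le\max(\beta^2L,\beta^{-2}L)$.

If the smallest grid value passes, then $v(\beta)=-\infty$, and we return $-\infty$. If the largest fails, then $v(1)=+\infty$, and we return $+\infty$. Otherwise $O(\log(WM))$ bisection steps give adjacent values $L<L'$ such that $L$ fails and $L'$ passes.

If one of these is zero, the choice of $W$ gives $v(\beta)\le0\le v(1)$, and we return $0$. If not, the interval $[L,\max(\beta^2L',\beta^{-2}L')]$ meets $[v(\beta),v(1)]$. Its endpoints agree within a factor $\beta^3\le1+\epsilon$, and we return $L$. Q.E.D.

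We now turn to exact answers. Define two spaces of matrices of order $n+2$:

$$V_P=\Big\{\operatorname{diag}\big(tA_0+\textstyle\sum x_iA_i,\ t,\ tL-cx\big)\Big\},$$

$$V_M=\Big\{\operatorname{diag}\big(\Lambda,\ t,\ -\langle A_0,\Lambda\rangle-tL\big)\ \Big|\ \langle A_i,\Lambda\rangle=tc_i,\ 1\le i\le m\Big\}.$$

Statement (P) fails exactly when $S(V_P,1)$ contains both $n+1$ and $n+2$. Statement (M) holds exactly when $S(V_M,1)$ contains $n+1$.

For $0<\gamma\le1/2$, call the data $(G,c,L)$ *$\gamma$-stable* if $S(V,1-\gamma)=S(V,1/(1-\gamma))$ for both spaces. This does not require Slater's condition. For instance, the example above with a duality gap is $\frac12$-stable at $L=-1/2$.

**Theorem 4:** (a) There is a deterministic algorithm which, whenever it halts, decides (P) and (M) correctly and supplies proofs of the kind in Theorem 2. It gives an $x\in T$ with $cx<L$ if (P) fails, and a multiplier $\Lambda$ if (M) holds, both written as in Theorem 3. On $\gamma$-stable rational data it halts within $n^{O(\log n)}(N+\log(1/\gamma))^{O(1)}$ bit operations.

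(b) For any real data $(G,c,L)$ there is a set $\Gamma$ of at most $2n+4$ positive numbers with the following property. The data $(G^{[\rho]},c,L)$ are $\gamma$-stable whenever the interval $[(1-\gamma)\rho,\ \rho/(1-\gamma)]$ misses $\Gamma$.

**Proof:** (a) For each of the two spaces, apply Theorem 2 with $\delta=1/2,1/4,1/8,\dots$ until $I=J$. Then $S(V,1)=I$, and we have proofs of both inclusions. By (7), this happens at the latest when $\delta\le\gamma$. Dividing a witness by its entry $t$ gives the required $x$ or $\Lambda$.

(b) The set $S(V,\rho)$ increases with $\rho$. It can therefore change only at the thresholds $\inf\{\rho\mid i\in S(V,\rho)\}$, one for each index $i$. Since $\langle A_i^{[\rho]},\Lambda\rangle=\langle A_i,\Lambda^{[\rho]}\rangle$, we have

$$S(V_P(G^{[\rho]}),\tau)=S(V_P(G),\tau\rho),\qquad S(V_M(G^{[\rho]}),\tau)=S(V_M(G),\tau/\rho).$$

Let $\Gamma$ consist of the finite positive thresholds of $V_P(G)$ and the reciprocals of those of $V_M(G)$. Q.E.D.

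**Corollary:** Fix $c$ and $L$, and prescribe any set of entries of $A_0,\dots,A_m$ to be zero. For almost all real values of the other entries, the data are $\gamma$-stable for some $\gamma>0$. Also, for almost all such values with $T\ne\emptyset$, there is a set $I$ such that $G(x)$ vanishes outside $I\times I$ for every $x\in T$, and is positive definite on $I$ for some $x\in T$.

**Proof:** The data which are stable for no $\gamma$ form a semialgebraic set. By Theorem 4(b), $G^{[\rho]}$ lies in this set for only finitely many $\rho$. If all diagonal coefficients are prescribed to be zero, then $G^{[\rho]}=G$, so the set is empty. Otherwise it has measure zero, by Fubini's theorem in polar coordinates on the diagonal coefficients.

For the second assertion, apply the first with $c=0$ and $L=0$. Some $Z\in V_P\cap K_{1-\gamma}$ then has positive diagonal on all of $S(V_P,1)$. Since $Z\succeq\gamma\operatorname{Diag}Z$, it is positive definite on that set. Its entry $t$ is positive because $T\ne\emptyset$. Divide by $t$. Q.E.D.

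Coordinate faces are used in practical preprocessing as an inexpensive special case of facial reduction [10]. The corollary says that for generic data of any sparsity pattern, the true minimal face is of this kind.

It remains to make the first part of the corollary quantitative, for data of finite length. There are $q=n(m+1)$ diagonal entries in $A_0,\dots,A_m$. For $\xi\in\mathbb R^q$, let $G_\xi$ be obtained by multiplying the $j$th of these entries by $\xi_j$.

**Theorem 5:** There is an absolute constant $C$ with the following property. Let $G,c,L$ and $0<\sigma\le1$ be rational, and let $d$ be a positive integer. Choose the $\xi_j$ independently and uniformly from

$$\{1+\sigma k2^{-d}\mid k=0,1,\dots,2^d-1\}.$$

With probability at least $1-2^{C(n^2+m)-d}$, the algorithm of Theorem 4 decides (P) and (M) for $(G_\xi,c,L)$ within $n^{O(\log n)}(N+d)^{O(1)}$ bit operations. Here $N$ is the length of $G,c,L,\sigma$. The algorithm never gives a wrong answer.

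**Proof:** Put $\gamma=\sigma2^{-d}$, and call $\xi$ *bad* if $(G_\xi,c,L)$ is not $\gamma$-stable. By Theorem 4(a), it suffices to bound the probability that $\xi$ is bad.

First let $\xi$ be uniform on the cube $[1,1+\sigma]^q$. Each point of the cube is $\rho\xi'$, where $0<\rho\le1$ and $\xi'$ lies on one of the $q$ facets $\xi'_j=1+\sigma$. The Jacobian of this parametrization is $(1+\sigma)\rho^{q-1}\le2$. Also $G_{\rho\xi'}=G_{\xi'}^{[\rho]}$.

By Theorem 4(b), for fixed $\xi'$ the bad values of $\rho\in(0,1]$ lie in at most $2n+4$ intervals. Each has length at most $1-(1-\gamma)^2\le2\gamma$. So the probability of the bad set is at most

$$\frac{q\,\sigma^{q-1}\cdot2\cdot(2n+4)\cdot2\gamma}{\sigma^q}=8q(n+2)2^{-d}.$$

Next we pass to the grid. Fix all coordinates of $\xi$ but one. For either space $V$ and any fixed $\tau$, the condition $i\in S(V,\tau)$ says that

$$Z\in V,\qquad Z^{[\tau]}=RR^t,\qquad Z_{ii}=1$$

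is solvable. With the remaining coordinate of $\xi$ included among the unknowns, these are equations of degree at most two in $O(n^2+m)$ variables. By (B), their solution set projects onto a union of $2^{O(n^2+m)}$ intervals on that coordinate axis.

On this line the bad set is a Boolean combination of $O(n)$ such unions, so it too consists of $2^{O(n^2+m)}$ intervals. The continuous and discrete distributions differ by at most $2^{1-d}$ on any interval. Replacing the $q$ coordinates by discrete ones, one at a time, therefore changes the probability by at most $2^{O(n^2+m)-d}$. Q.E.D.

The perturbation $\sigma$ may be exponentially small. The off-diagonal entries, $c$ and $L$ may also be perturbed independently of $\xi$, since we can condition on them. Taking $c=0$ and $L=1$, the theorem distinguishes among feasible systems, infeasible systems with a Farkas multiplier, and infeasible systems without one.

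Three questions remain open here. The exact answers concern stable or perturbed data, and we have not improved the worst-case bound for exact feasibility. We decide (P) and (M) at a given level $L$, but not whether the primal and dual optimal values are exactly equal. Finally, our bounds are not polynomial. The lemma is the only source of the factor $n^{O(\log n)}$, so a version of it polynomial in $n$ and $h$ would make all the running times above polynomial.

## REFERENCES

1. Allamigeon, X., Gaubert, S. and Skomra, M. "Solving Generic Nonarchimedean Semidefinite Programs Using Stochastic Game Algorithms." *Journal of Symbolic Computation*, 85 (2018), pp. 25–54.
2. Basu, S., Pollack, R. and Roy, M.-F. *Algorithms in Real Algebraic Geometry*. Second edition, Springer, 2006.
3. Blair, C.E. "Convex Optimization and Lagrange Multipliers." Faculty Working Paper 407, University of Illinois at Urbana-Champaign, 1977.
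4. Borwein, J. and Wolkowicz, H. "Regularizing the Abstract Convex Program." *Journal of Mathematical Analysis and Applications*, 83 (1981), pp. 495–530.
5. Demmel, J. and Veselić, K. "Jacobi's Method Is More Accurate than QR." *SIAM Journal on Matrix Analysis and Applications*, 13 (1992), pp. 1204–1245.
6. Grötschel, M., Lovász, L. and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
7. OpenAI. "Deterministic Quasi-Polynomial-Time Mean-Payoff Games." Preprint, 2026. (Cited from memory; no statement from it is assumed.)
8. Parys, P. "Parity Games: Zielonka's Algorithm in Quasi-Polynomial Time." *Mathematical Foundations of Computer Science*, 2019.
9. Pataki, G. and Touzov, A. "How Do Exponential Size Solutions Arise in Semidefinite Programming?" *SIAM Journal on Optimization*, 34 (2024).
10. Permenter, F. and Parrilo, P. "Partial Facial Reduction: Simplified, Equivalent SDPs via Approximations of the PSD Cone." *Mathematical Programming*, 171 (2018), pp. 1–54.
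11. Porkolab, L. and Khachiyan, L. "On the Complexity of Semidefinite Programs." *Journal of Global Optimization*, 10 (1997), pp. 351–365.
12. Ramana, M.V. "An Exact Duality Theory for Semidefinite Programming and Its Complexity Implications." *Mathematical Programming*, 77 (1997), pp. 129–162.
13. "Semidefinite Programming Is Almost Always Polynomial Time." arXiv:2612.27844, 2026.
14. Spielman, D.A. and Teng, S.-H. "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time." *Journal of the ACM*, 51 (2004), pp. 385–463.
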